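\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ust}{^{\star}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of Threshold Optimality for Remote Estimation over a Positively Correlated Gilbert--Elliott Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor reports a scalar Gaussian autoregressive process to a fixed linear estimator over a Gilbert--Elliott channel, whose state it learns only by transmitting. It minimizes a discounted sum of squared errors and transmission costs. For a positively correlated channel, and under a stability condition, Dutta and Singh showed that it is optimal to transmit when the belief in a good channel reaches an error-dependent threshold. They proved this together with three properties of the value function, by a joint induction with cases according to which actions are optimal. We give a short, self-contained proof of all four statements under the same hypotheses, with the stability condition slightly relaxed. The proof rests on one observation: the regret of transmitting, divided by the belief, is non-increasing in the belief. A single identity carries this property through value iteration, and no case analysis over optimal actions is needed.
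\end{abstract}

\begin{IEEEkeywords}
Remote estimation, Gilbert--Elliott channel, partially observable Markov decision process (POMDP), threshold-type policy, value iteration.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Literature Overview}
A sensor that reports to a remote estimator loses energy when it transmits and accuracy when it stays silent. For first-order linear sources, the best compromise is often a threshold rule. Lipsa and Martins~\cite{Lipsa} proved this for an ideal channel. Chakravorty and Mahajan~\cite{CM20} proved it for a Markovian channel whose state is fed back with unit delay. In both works the threshold is on the estimation error.

Dutta and Singh~\cite{DS} consider a Gilbert--Elliott channel~\cite{Gilbert} whose state is revealed only by the outcome of a transmission. The sensor then acts on the error and on its belief that the channel is good. Their main result~\cite[Theorem~4.1]{DS} assumes positive correlation and a stability condition, and has four parts. The value function is (A)~non-decreasing in the size of the error and (B)~non-increasing in the belief. It satisfies (C)~an inequality that limits its concavity in the belief. Finally, (D)~the optimal decision is given by a threshold on the belief. Yao, Bedewy and Shroff had obtained the same four properties for an age-of-information model~\cite[Lemma~1]{Yao}.

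The difficulty lies in (C) and (D). The usual route to a threshold is to show that the difference of the two $Q$-functions is monotone~\cite{Krishnamurthy}, but here that route is obstructed (Remark~\ref{rem:why}). In~\cite{DS}, property (D) at one stage of value iteration is deduced from (C) at the previous stage, in two cases. Property (C) is then recovered from (D) in three more cases, according to the optimal actions at two beliefs.

Among later works, Wang et al.~\cite{Wang} prove the threshold property for an age-of-information bandit, again by an induction that examines pairs of actions. Dutta, Singh and Bhatnagar~\cite{DSB} study joint optimality of the scheduler and the estimator, with more general noise. Mitsuhashi and Sasahara~\cite{MS} allow several hidden channel modes and obtain thresholds for a stopping problem with a constant stopping cost.

\subsection{Contributions}
We prove~\cite[Theorem~4.1]{DS} in full, under Assumptions~\ref{as:stab} and~\ref{as:corr} below (stability and positive correlation). No result of~\cite{DS} is used. Let $G(e,b)$ be the \emph{regret of transmitting} at error $e$ and belief $b$, that is, the cost of transmitting now and acting optimally afterwards, minus the optimal cost.
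\begin{enumerate}
\item We show that $G(e,b)/b$ is non-increasing in $b$. The induction step is the identity~\eqref{eq:key}, and it involves neither (C) nor (D).
\item We read off (C) and (D) from this fact, directly for the infinite-horizon value function. The mutual induction between them and its five cases disappear.
\item We justify value iteration by an explicit quadratic bound, which needs a slightly weaker stability condition than the one in~\cite{DS}.
\end{enumerate}

Several ingredients are not new. Folding is due to~\cite{CM18} and was applied to this model in~\cite{DS}. Step~I of our proof is the standard monotonicity and concavity induction~\cite{SS,DS,Wang}. The bound in Step~II is implicit in the last case of the proof in~\cite{DS}. That proof also compares the $Q$-difference at belief $b$ with $b$ times its value at belief $1$, using (C) to do so. Monotonicity of $f(b)/b$ is, up to sign, the classical notion of a star-shaped function~\cite{BO}. What we add is the choice of this property of the regret as the induction hypothesis, and the proof that it propagates.

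\section{Problem Formulation}
We recall the model of~\cite{DS}. The source is
\[
x(t+1)=ax(t)+w(t),\qquad t=0,1,\ldots,
\]
where $a\in\bR$ and the $w(t)$ are i.i.d.\ $\mathcal N(0,1)$. The channel state $c(t)\in\{0,1\}$ is a Markov chain independent of the source, with
\[
p_{i1}:=\bP\bigl(c(t+1)=1\mid c(t)=i\bigr)>0,\qquad i=0,1.
\]
At time $t$ the sensor either transmits $x(t)$, written $u(t)=1$, or stays silent, written $u(t)=0$. A transmission costs $\lambda\ge0$, succeeds exactly when $c(t)=1$, and reveals $c(t)$ to the sensor before its next decision.

The estimator sets $\hat x(t+1)=ax(t)$ after a delivery and $\hat x(t+1)=a\hat x(t)$ otherwise. The error $e(t):=x(t)-\hat x(t)$ therefore obeys\footnote{This is the recursion that defines the POMDP in~\cite{DS}. The estimator update printed there omits the factor $a$ after a delivery, and the transition densities omit the constant $1/\sqrt{2\pi}$. We restore both.}
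\begin{equation}\label{eq:err}
e(t+1)=a\bigl(1-u(t)c(t)\bigr)e(t)+w(t).
\end{equation}
Given $\beta\in(0,1)$, the sensor chooses a causal policy $\phi$ to minimize
\begin{equation}\label{eq:obj}
\bE_\phi\sum_{t=0}^\infty\beta^t\bigl(e(t)^2+\lambda u(t)\bigr).
\end{equation}

\emph{Notation}: We write $\bR_+:=[0,\infty)$. The letter $w$ denotes a standard normal variable, and $\varphi$ its density.

\section{POMDP Formulation}
The belief $b(t)$ is the conditional probability that $c(t)=1$, given what the sensor knows. It moves to $p_{11}$ after a success and to $p_{01}$ after a failure. After silence it moves to $\cT(b(t))$, where
\[
\cT(b):=p_{01}+(p_{11}-p_{01})b .
\]
As in~\cite{DS}, we treat~\eqref{eq:obj} as a decision process with state $(e,b)\in\bR\times[0,1]$. Let $V(e,b)$ be the infimum of~\eqref{eq:obj} from this initial state.

\subsection{Value Iteration}
For a Borel function $f\ge0$ of the state, put
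\[
Pf(e,b):=\bE f(ae+w,b).
\]
Start from $V_0=Q^0_0=Q^1_0=0$, and define
\begin{align}
Q^0_{n+1}(e,b)&:=e^2+\beta\,PV_n(e,\cT(b)),\label{eq:Q0}\\
Q^1_{n+1}(e,b)&:=e^2+\lambda+\beta b\,PV_n(0,p_{11})\notag\\
&\qquad+\beta(1-b)\,PV_n(e,p_{01}),\label{eq:Q1}\\
V_{n+1}&:=\min\{Q^0_{n+1},Q^1_{n+1}\}.\label{eq:V}
\end{align}
The superscript is the action. Let $Q^0$ and $Q^1$ be the right-hand sides of~\eqref{eq:Q0} and~\eqref{eq:Q1} with $V$ in place of $V_n$.

\begin{assumption}\label{as:stab}
$\beta a^2(1-p_{01})<1$.
\end{assumption}

This is implied by the condition $a^2(1-p_{01})<1$ of~\cite{DS}. Its only role is to make $V$ finite.

\begin{proposition}\label{prop:vi}
Under Assumption~\ref{as:stab}, the functions $V_n,Q^0_n,Q^1_n$ increase pointwise to the finite limits $V,Q^0,Q^1$, and $V=\min\{Q^0,Q^1\}$. Every Borel stationary policy that attains this minimum at each state is optimal.
\end{proposition}

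The proof is routine and is given in Appendix~\ref{app:vi}. We call an action \emph{optimal at $(e,b)$} if it attains the minimum there.

\subsection{Folding the POMDP}
The \emph{folded POMDP} of~\cite{DS} has state space $\bR_+\times[0,1]$ and the same cost, and replaces each new error by its absolute value. Its iterates $\tilde V_n,\tilde Q^u_n$ are given by~\eqref{eq:Q0}--\eqref{eq:V} with $P$ replaced by
\[
\tilde Pf(e,b):=\bE f(|ae+w|,b),\qquad e\ge0 .
\]
Proposition~\ref{prop:vi} and its proof apply to it without change, with limits $\tilde V,\tilde Q^u$.

\begin{proposition}\label{prop:fold}
Under Assumption~\ref{as:stab}, $V(e,b)=\tilde V(|e|,b)$ and $Q^u(e,b)=\tilde Q^u(|e|,b)$ for all $e\in\bR$, $b\in[0,1]$ and $u\in\{0,1\}$.
\end{proposition}
\begin{IEEEproof}
Since $w$ is symmetric, the law of $|ae+w|$ depends on $e$ only through $|e|$. Hence $V_n(e,b)=\tilde V_n(|e|,b)$ implies $PV_n(e,b)=\tilde P\tilde V_n(|e|,b)$. The identities follow for all iterates by induction, and then for their limits.
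\end{IEEEproof}

\section{Structural Results of the Optimal Policy}
Until Corollary~\ref{cor:orig} we work with the folded POMDP, so $e\ge0$, and we omit the tildes.

\begin{definition}[Threshold-type policy]
A stationary policy is of threshold type if for each $e$ there is a $b\ust(e)\in[0,1]\cup\{\infty\}$ such that the policy transmits at $(e,b)$ exactly when $b\ge b\ust(e)$.
\end{definition}

The value $\infty$ means that the sensor never transmits at that error. As in~\cite{DS}, the channel is positively correlated.

\begin{assumption}\label{as:corr}
$p_{11}\ge p_{01}$.
\end{assumption}

\begin{theorem}[Dutta and Singh~\cite{DS}]\label{thm:main}
Under Assumptions~\ref{as:stab} and~\ref{as:corr}, the folded POMDP has the following properties.
\begin{enumerate}
\item[(A)] $V(e,b)$ is non-decreasing in $e$.
\item[(B)] $V(e,b)$ is non-increasing in $b$.
\item[(C)] If $0\le y\le x\le1$, $\alpha\in[0,1]$ and $z=\alpha x+(1-\alpha)y$, then for every $e$,
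\[
V(e,z)\le\alpha V(e,x)+(1-\alpha)\bigl(V(e,y)+\lambda\bigr).
\]
\item[(D)] For each $e$ there is a $b\ust(e)\in[0,1]\cup\{\infty\}$ such that transmitting is optimal at $(e,b)$ if and only if $b\ge b\ust(e)$. The threshold-type policy defined by $b\ust$ is optimal.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Define the $Q$-difference and the regret of transmitting by
\[
D_n:=Q^1_n-Q^0_n,\qquad G_n:=Q^1_n-V_n=\max\{D_n,0\}.
\]
By Proposition~\ref{prop:vi} they converge pointwise to $D:=Q^1-Q^0$ and $G:=Q^1-V$. The operator $P$ averages over the error at a fixed belief. It therefore preserves constant bounds, as well as monotonicity, concavity and affinity in $b$.

\smallskip
\textbf{Step I:} \emph{(A) and (B) hold.}
Call a function \emph{regular} if it is non-decreasing in $e$, and non-increasing and concave in $b$. Clearly $V_0$ is regular. If $V_n$ is regular, then so is $F:=PV_n$, where Lemma~\ref{lem:gauss} gives the monotonicity in $e$. Since $\cT$ is affine and non-decreasing, $Q^0_{n+1}$ is regular. So is $Q^1_{n+1}$, which is non-decreasing in $e$ and affine in $b$ with slope
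\[
\beta\bigl[F(0,p_{11})-F(e,p_{01})\bigr]\le0 .
\]
Minima and pointwise limits of regular functions are regular. Hence all the $V_n$, and $V$, are regular.

\smallskip
\textbf{Step II:} \emph{$0\le G_n\le\lambda$.}
We have $G_0=0$. The function $D_{n+1}(e,\cdot)$ is affine minus concave, hence convex. With $F=PV_n$, its end values are
\begin{align}
D_{n+1}(e,0)&=\lambda,\label{eq:end0}\\
D_{n+1}(e,1)&=\lambda-\beta\bigl[F(e,p_{11})-F(0,p_{11})\bigr]\le\lambda.\label{eq:end1}
\end{align}
Thus $D_{n+1}\le\lambda$, and so $0\le G_{n+1}\le\lambda$.

\smallskip
\textbf{Step III:} \emph{$G_n(e,b)/b$ is non-increasing in $b\in(0,1]$.}
This is clear for $n=0$. Assume it for $n$ and all errors. Fix $e$ and put $g(b):=PG_n(e,b)$. By averaging, $0\le g\le\lambda$ and $g(b)/b$ is non-increasing.

Substituting $V_n=Q^1_n-G_n$ into~\eqref{eq:Q0} gives
\begin{align*}
D_{n+1}(e,b)={}&\bigl[Q^1_{n+1}(e,b)-e^2-\beta\,PQ^1_n(e,\cT(b))\bigr]\\
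&+\beta g(\cT(b)).
\end{align*}
The bracket is finite, since $Q^1_n\le V_n+\lambda$, and it is affine in $b$. Write it as $\kappa+\rho b$. Setting $b=0$ and using~\eqref{eq:end0}, we find
\[
\kappa=\lambda-\beta g(p_{01})\ge(1-\beta)\lambda\ge0 .
\]
Now divide by $b$, noting that $\cT(b)\ge p_{01}>0$:
\begin{equation}\label{eq:key}
\boxed{\;\frac{D_{n+1}(e,b)}{b}=\frac{\kappa}{b}+\rho+\beta\,\frac{g(\cT(b))}{\cT(b)}\cdot\frac{\cT(b)}{b}\;}
\end{equation}
The term $\kappa/b$ is non-increasing. The factor $g(\cT(b))/\cT(b)$ is non-negative and non-increasing, because $\cT$ is non-decreasing. The same is true of the factor $\cT(b)/b=p_{01}/b+p_{11}-p_{01}$. Hence $D_{n+1}(e,b)/b$ is non-increasing, and so is its positive part $G_{n+1}(e,b)/b$.

\smallskip
\textbf{Step IV:} \emph{(C) and (D) hold.}
Fix $e$ and drop it from the notation. Letting $n\to\infty$ in Steps~II and~III gives $0\le G\le\lambda$, $G(0)=\lambda$, and
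\begin{equation}\label{eq:star}
G(z)\ge\frac zx\,G(x)\qquad(0<z\le x\le1).
\end{equation}

In (C) we have $\alpha x\le z\le x$, so $G(z)\ge\alpha G(x)$ by~\eqref{eq:star}. (If $z=0$, then $\alpha=0$ or $x=z$, and this is trivial.) Since $Q^1$ is affine,
\begin{align*}
V(z)&=\alpha Q^1(x)+(1-\alpha)Q^1(y)-G(z)\\
&\le\alpha V(x)+(1-\alpha)\bigl(V(y)+G(y)\bigr),
\end{align*}
and $G(y)\le\lambda$ gives (C).

Transmitting is optimal exactly on the set $I:=\{b:G(b)=0\}=\{b:D(b)\le0\}$. If $z\in I$ and $z>0$, then $[z,1]\subseteq I$ by~\eqref{eq:star}. If $0\in I$, then $\lambda=0$ and $I=[0,1]$. So $I$ is empty or an interval containing $1$.

It remains to include the left endpoint. The concave function $PV(e,\cdot)$ is continuous on $(0,1)$, and $\cT$ is either constant or maps $[0,1)$ into $(0,1)$. Thus $D$ is continuous on $[0,1)$, and a nonempty $I$ contains its infimum. Take $b\ust(e):=\inf I$, with $\inf\emptyset=\infty$. The resulting policy transmits on the Borel set $\{(e,b):D(e,b)\le0\}$, and it is optimal by Proposition~\ref{prop:vi}. This proves (D).
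\end{IEEEproof}

\begin{remark}\label{rem:why}
The division by $b$ is what makes the argument work. At zero error, $D(0,\cdot)$ is convex and equals $\lambda$ at both ends, by~\eqref{eq:end0} and~\eqref{eq:end1}. It is therefore not monotone unless it is constant.
\end{remark}

\begin{remark}
For $\lambda>0$, the two actions can tie only at the threshold. Indeed, since $\kappa\ge(1-\beta)\lambda$, identity~\eqref{eq:key} shows in the limit that $\bigl(D(e,b)-(1-\beta)\lambda\bigr)/b$ is non-increasing. So $D(e,b)/b$ is strictly decreasing on $(0,1]$, while $D(e,0)=\lambda>0$.
\end{remark}

We finally return to the original state space.

\begin{corollary}\label{cor:orig}
Under Assumptions~\ref{as:stab} and~\ref{as:corr}, the value function of the original POMDP is non-decreasing in $|e|$ and satisfies (B) and (C). Transmitting is optimal at $(e,b)$ if and only if $b\ge b\ust(|e|)$, and the threshold-type policy so defined is optimal.
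\end{corollary}
\begin{IEEEproof}
Combine Theorem~\ref{thm:main} with Propositions~\ref{prop:vi} and~\ref{prop:fold}.
\end{IEEEproof}

\section{Conclusion}
Under stability and positive correlation, the regret of transmitting lies in $[0,\lambda]$, and its ratio to the belief is non-increasing. These two facts give both inequality (C) and the threshold structure (D) of~\cite{DS}. Positive correlation is used in Steps~I and~III, so the argument does not cover $p_{11}<p_{01}$. We also make no claim about how the threshold varies with the error.

\appendices
\section{Proof of Proposition~\ref{prop:vi}}\label{app:vi}
\begin{IEEEproof}
Put
\[
K:=\frac{\beta a^2}{1-\beta a^2(1-p_{01})},\qquad
L:=\frac{\lambda+\beta(1+K)}{1-\beta}.
\]
We claim that $V_n(e,b)\le\bigl(1+K(1-b)\bigr)e^2+L$ for all $n$. This holds for $n=0$. If it holds for $n$, then~\eqref{eq:Q1} and $\bE(ae+w)^2=a^2e^2+1$ give
\begin{align*}
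V_{n+1}(e,b)&\le e^2+\lambda+\beta(1+K+L)\\
&\quad+(1-b)\,\beta a^2\bigl(1+K(1-p_{01})\bigr)e^2\\
&=\bigl(1+K(1-b)\bigr)e^2+L .
\end{align*}

The rest is the standard argument for non-negative costs (cf.~\cite[Ch.~4]{HL}). The recursion is monotone and starts from zero, so the iterates increase. The limit $W:=\lim_nV_n$ is Borel and obeys the same bound, so $PW$ is finite. By monotone convergence, $W$ is a fixed point of~\eqref{eq:Q0}--\eqref{eq:V}.

By backward induction, $V_n$ is at most the $n$-stage cost of any policy. Hence $W\le V$. Conversely, let $\phi$ be a Borel stationary policy that attains the minimum in the fixed-point equation. Such a policy exists because there are only two actions. Iterating that equation $n$ times and discarding the non-negative terminal term gives
\[
W(e,b)\ge\bE_\phi\sum_{t=0}^{n-1}\beta^t\bigl(e(t)^2+\lambda u(t)\bigr).
\]
Letting $n\to\infty$ shows that $W$ is at least the cost of $\phi$, which is at least $V$. So $W=V$ and $\phi$ is optimal. Finally, $Q^u_n\uparrow Q^u$ by monotone convergence.
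\end{IEEEproof}

\section{A Gaussian Comparison}
The following is a one-dimensional case of Anderson's inequality~\cite{Anderson}.

\begin{lemma}\label{lem:gauss}
If $f:\bR_+\to\bR_+$ is non-decreasing, then $\bE f(|ae+w|)$ is non-decreasing in $e\in\bR_+$.
\end{lemma}
\begin{IEEEproof}
Put $m:=|a|e$. For $r\ge0$, symmetry gives
\[
\bP(|ae+w|\le r)=\int_{m-r}^{m+r}\varphi(s)\,ds .
\]
The derivative in $m$ is $\varphi(m+r)-\varphi(m-r)\le0$, since $|m-r|\le m+r$. Thus $|ae+w|$ is stochastically non-decreasing in $e$, which is the claim.
\end{IEEEproof}

\end{document}
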